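# The number of temperature steps needed by generalized simulated annealing algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a generalized simulated annealing algorithm can do in $N$ iterations when its schedule has only $r$ steps of constant temperature. For every energy landscape of difficulty $D>0$ and every $r$, the smallest probability of missing the ground states is of exact order $(\ell_k(N)/N)^{1/D_r}$, where $\ell_k$ is the $k$ times iterated logarithm. The number $D_r$ and the integer $k=k_r$ are given by explicit finite rules. Finitely many steps give the optimal exponent $1/D$. The optimal order $N^{-1/D}$ takes $m\log^*N+O(1)$ steps, where $m$ is the number of energy levels at which the difficulty is attained. The lower bounds hold even when the temperature is allowed to rise: reheating gains at most a constant factor up to $m\log^*N$ steps, and this threshold is sharp. We also show that the loss of exponent in Cot and Catoni's bound for geometric schedules with $r$ steps cannot be reduced in the worst case.

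*Key words and phrases.* Simulated annealing, rare transitions, piecewise constant schedules, iterated logarithm, reheating.

## 1. Introduction

Simulated annealing looks for the minima of an energy $U$ on a finite set by running a Markov chain whose temperature changes with time. We measure a schedule of $N$ iterations by its probability of failure, that is, the probability that the last state is not a ground state, for the worst starting point.

Hajek [7] characterized the infinite cooling schedules for which this probability tends to zero. For a finite horizon, Catoni [3] showed that the best cooling schedules fail with probability of order $N^{-1/D}$, where $D$ is the difficulty of the landscape. Trouvé [14] extended the optimal exponent $1/D$ to nonreversible chains. These results put no limit on the number of changes of temperature.

In practice the temperature is held constant over long steps, and Cot and Catoni [4] studied schedules of this kind. Let $H_1$ be the largest barrier between a state and the ground states, and let $\eta$ be the first energy level above the minimum. For a single step, they found the exact order $(\log N/N)^{\eta/H_1}$. For $r$ steps in geometric progression, they obtained the exponent
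$$\frac1D\Big(\frac{H_1}{\eta D}\Big)^{-1/r}.$$
With a number of steps of order $\log N$, they reached $N^{-1/D}$ up to a power of $\log N$. Their schedules need little knowledge of the landscape, and their bounds are still the ones used in recent work on parallel annealing machines [6]. To our knowledge, no lower bound depending on $r$ was known for $r\ge2$.

This paper determines what each additional step is worth. We find the exact order of the best probability of failure with $r$ steps, for every landscape and every $r$. The constants are uniform in $r$ until the order $N^{-1/D}$ is reached. As an illustration, take a landscape with three local minima above the ground state, of energies $1,2,4$, each with depth equal to its energy. The best orders are as follows.

| Number of steps | Best probability of failure |
|---|---|
| $1$ | $(\log N/N)^{1/4}$ |
| $2$ | $(\log\log N/N)^{1/2}$ |
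| $3,4,5$ | $\log N/N$ |
| $6,7,8$ | $\log\log N/N$ |
| $9,10,11$ | $\log\log\log N/N$ |
| $3\log^*N$ | $1/N$ |

Here $\log^*N$ is the number of times the logarithm must be applied to bring $N$ down to at most $1$.

The iterated logarithms have a simple heuristic explanation. Think of a local minimum of depth $h$ and energy $u$ as an isolated two-level system, as Huse and Fisher do [10]. At inverse temperature $\beta$, its mass relaxes at rate $e^{-\beta h}$ towards $e^{-\beta u}$. The first step has to divide this mass by a power of $N$. This forces $Ne^{-\beta h}$ to be at least of order $\log N$, and leaves a mass $(\log N/N)^{u/h}$. A second step only has to remove a power of $\log N$. It can therefore be slightly colder, with $Ne^{-\beta h}$ of order $\log\log N$, and so on. In a general landscape, the local minima compete for the available steps, and a step tuned to one of them may also finish the work left on another.

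The upper bound rests on a decomposition at the last visit to the ground states. We tune each step to the depth of a local minimum, a strategy mentioned in the introduction of [4] and set aside there in favour of robustness. The lower bound needs more work, because the temperature may rise and the invariant measures are only known up to constant factors. We use an argument from the theory of balanced products of stochastic matrices [9, 12] to show that every ground state keeps enough mass. We then show that a step which is long enough to empty a local minimum also refills it. A counting argument turns this into a lower bound on the number of steps. A similar trade-off between rounds and iterated logarithms is known for best-arm identification with limited adaptivity [1].

Our schedules depend on the landscape, and our constants are not explicit. The lower bounds apply to all schedules, robust or not.

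## 2. Setting of the problem

### 2.1. Chains with rare transitions

We work under the hypothesis of [4]. Let $E$ be a finite set and let $(p_\beta)_{\beta\ge0}$ be transition matrices on $E$. We assume that, for some $a\in(0,1]$ and some cost $V:E\times E\to[0,\infty]$,
$$a\,e^{-\beta V(x,y)}\le p_\beta(x,y)\le a^{-1}e^{-\beta V(x,y)}.\tag{1}$$
Both bounds are read as $0$ when $V(x,y)=\infty$. We also assume that any two states are joined by a path of finite cost. We do not assume reversibility, aperiodicity or continuity in $\beta$.

The letters $c,C$ denote positive constants which depend only on $(E,V,a)$ and may change from line to line. The threshold implicit in "$N$ large" also depends only on $(E,V,a)$.

We use two known facts. The first ([5]; Lemma 2.1 of [4]) is that there are a function $U$ with $\min U=0$, called the virtual energy, and a constant $b>0$ such that the invariant probability $\mu_\beta$ of $p_\beta$ satisfies
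$$b\,e^{-\beta U(x)}\le\mu_\beta(x)\le b^{-1}e^{-\beta U(x)},\qquad x\in E,\ \beta\ge0.\tag{2}$$
Call $W(x,y)=U(x)+V(x,y)$ the *height* of the transition $(x,y)$. Let $H_U(x,y)$ be the minimum, over the paths from $x$ to $y$, of the largest height along the path. The second fact ([13]; equation (3) of [4]) is that $H_U$ is symmetric.

From (1), (2) and invariance we get
$$c\,e^{-\beta W(x,y)}\le\mu_\beta(x)p_\beta(x,y)\le Ce^{-\beta W(x,y)},\qquad p_\beta^n(x,y)\le\frac{\mu_\beta(y)}{\mu_\beta(x)}.\tag{3}$$
In particular $U(y)\le W(x,y)$.

Let $B=\{U=0\}$ be the set of ground states. Call a transition *free* if its cost is zero. Every state has a free transition, and each free transition has probability at least $a$ and does not increase $U$. By the symmetry of $H_U$, any free path starting in $B$ can be continued into a closed free path in $B$.

Put
$$\Lambda(x)=\min_{z\in B}H_U(x,z),\qquad H(x)=\Lambda(x)-U(x),\qquad D=\max_{x\notin B}\frac{H(x)}{U(x)}.$$
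Thus $H(x)\ge0$ is the barrier between $x$ and $B$, and $D$ is the difficulty. We assume that $B\ne E$ and $D>0$.

We have $\Lambda(x)\le\max\{W(x,y),\Lambda(y)\}$ and, by the symmetry of $H_U$, also $\Lambda(y)\le\max\{W(x,y),\Lambda(x)\}$. Hence
$$\Lambda(x)\ne\Lambda(y)\quad\Longrightarrow\quad W(x,y)\ge\max\{\Lambda(x),\Lambda(y)\}.\tag{4}$$
We let $\delta>0$ be the smallest gap between two distinct finite numbers among the values of $U$, $\Lambda$, $H$ and $V$.

### 2.2. Piecewise constant schedules

Let $1\le r\le N$. A *schedule with $r$ steps* consists of integer lengths $n_1,\dots,n_r\ge1$ with sum $N$, and inverse temperatures $\gamma_1,\dots,\gamma_r\ge0$. Put $N_j=n_1+\dots+n_j$, $N_0=0$ and $\gamma_0=0$. The chain $(X_n)$ uses the matrix $p_{\gamma_j}$ at the iterations $N_{j-1}<n\le N_j$. Its probability of failure is
$$\varphi=\max_{x\in E}P(X_N\notin B\mid X_0=x).$$
We speak of a *cooling* schedule when $\gamma_1\le\dots\le\gamma_r$.

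Let $\varphi_r(N)$ be the infimum of $\varphi$ over the cooling schedules with $r$ steps. Let $\tilde\varphi_r(N)$ be its infimum over all schedules with $r$ steps. Consecutive temperatures may coincide, so schedules with fewer steps are included.

### 2.3. Traps and itineraries

The *difficulty with $r$ steps* is
$$D_r=\min_{\mathcal P}\ \max_{A\in\mathcal P}\ \frac{\max_AH}{\min_AU},$$
where $\mathcal P$ ranges over the partitions of $E\setminus B$ into at most $r$ classes. Clearly $D_1\ge D_2\ge\dots\ge D$.

Say that a pair $(h,u)$ *dominates* $(h',u')$ if $h\ge h'$ and $u\le u'$. The maximal elements of $\{(H(x),U(x)):x\notin B\}$ for this order are called *traps*. We list them as $(h_i,u_i)_{1\le i\le s}$, with
$$H_1=h_1>\dots>h_s\ge0,\qquad u_1>\dots>u_s=\eta>0.$$
For each $i$ we fix a state $y_i$ with $(H(y_i),U(y_i))=(h_i,u_i)$. Trap $i$ is *critical* if $h_i=Du_i$. We let $m\ge1$ be the number of critical traps. It is also the number of distinct energies of the states at which the maximum defining $D$ is attained.

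For $0<\alpha\le1/D$ and an integer $k\ge1$, the *itinerary* $I(\alpha,k)$ is a sequence of pairs $(i_q,d_q)$. It starts at $(i_1,d_1)=(1,1)$, and from $(i,d)$ it proceeds as follows.

- **(a)** If $d<k$ and $u_{i'}=\alpha h_i$ for some $i'$, it moves to $(i',d+1)$.
- **(b)** Otherwise, if $u_{i'}<\alpha h_i$ for some $i'$, it moves to $(i',1)$ for the least such $i'$.
- **(c)** Otherwise it stops.

In Section 5, the pair $(i,d)$ will stand for a step which lasts about $\ell_d(N)$ relaxation times of trap $i$.

Since $\alpha h_i\le u_i$, a move (b) increases the index $i$. So does a move (a), unless $\alpha=1/D$ and $i$ is critical, in which case $i$ is unchanged. The itinerary therefore consists of at most $s$ *runs*, in each of which $d$ takes the successive values $1,2,\dots$, up to at most $k$. Let $R(\alpha,k)$ be its number of terms, and put
$$k_r=\max\{k\ge1:R(1/D_r,k)\le r\}.$$

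**Lemma 2.1.**

(i) *For $0<\alpha\le1/D$, we have $R(\alpha,1)\le r$ if and only if $\alpha\le1/D_r$. In particular $D_r=D$ for $r\ge s$.*

(ii) *There is an integer $0\le r_0\le s-m$ such that $R(1/D,k)=mk+r_0$ for all $k\ge s$.*

(iii) *The integer $k_r$ is well defined. It is at most $s$ when $D_r>D$, and it equals $\lfloor(r-r_0)/m\rfloor$ when $r\ge ms+r_0$.*

*Proof.* (i) Let $i_1<\dots<i_R$ be the indices of $I(\alpha,1)$, and let $i_{R+1}=s+1$. If $i_q\le i<i_{q+1}$, then $h_i\le h_{i_q}$ and $u_i\ge\alpha h_{i_q}$. Assign each $x\notin B$ to a trap $i$ which dominates it, and then to the corresponding $q$. This partition shows that $D_R\le1/\alpha$.

Conversely, suppose that $R>r$. Any partition into at most $r$ classes puts two states $y_{i_q}$ and $y_{i_{q'}}$, with $q<q'$, in the same class. Since $u_{i_{q'}}<\alpha h_{i_q}$, we get $D_r>1/\alpha$. The last assertion follows from $R(1/D,1)\le s$.

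(ii) Let $\alpha=1/D$. If $i^*$ is critical and $i<i^*$, then $u_{i^*}<\alpha h_i$. So the itinerary can neither stop before $i^*$ nor jump over it, and it cannot enter $i^*$ by a move (a). Each critical index thus fills a run of exactly $k$ terms. The other runs consist of distinct noncritical indices. In these runs $d\le s-m<k$, so they do not depend on $k$.

(iii) By (i), the set defining $k_r$ contains $1$. If $D_r=D$, the claims follow from (ii). Suppose that $\alpha=1/D_r<1/D$ and $k>s$. The indices then increase strictly, so $d<k$ always holds, and the successor of $i$ is the least $i'$ with $u_{i'}\le\alpha h_i$. Hence $R(\alpha,k)=R(\alpha',1)$ for $\alpha'$ slightly larger than $\alpha$. This exceeds $r$ by (i). □

## 3. An upper bound for the probability of failure of a cooling schedule

We write $P_x^\beta$ for the law of the homogeneous chain with matrix $p_\beta$ started at $x$. We write $\tau(\cdot)$ for hitting times and $\tau^+(x)$ for the first return time to $x$.

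**Lemma 3.1.** *For any $\beta\ge0$ and any $x,y\notin B$,*
$$P^\beta_x\big(\tau(B)<\tau^+(x)\big)\ge c\,e^{-\beta H(x)},\tag{5}$$
$$P^\beta_x\big(\tau(y)<\tau(B)\big)\le Ce^{-\beta(\Lambda(y)-\Lambda(x))^+}.\tag{6}$$

**Proposition 3.2.** *There is a constant $c_1>0$ such that any cooling schedule satisfies*
$$\varphi\le C\sum_{j=0}^r\sum_{i=1}^s\exp\big(-\gamma_ju_i-c_1n_{j+1}e^{-\gamma_{j+1}h_i}\big),$$
*where the second term of the exponent is omitted for $j=r$.*

**Remark.** Lemma 3.1 is a standard type of estimate in the potential theory of metastability (see [2]). We include its proof to cover the nonreversible case. What matters in Proposition 3.2 is that the constants do not depend on $r$.

*Proof of Lemma 3.1.* Let $g(v)=P^\beta_v(\tau(x)<\tau(B))$. This function equals $1$ at $x$, vanishes on $B$ and is harmonic elsewhere. By the invariance of $\mu_\beta$,
$$\mu_\beta(x)P^\beta_x\big(\tau(B)<\tau^+(x)\big)=\sum_v\mu_\beta(v)g(v)(g-p_\beta g)(v)=\frac12\sum_{v,v'}\mu_\beta(v)p_\beta(v,v')\big(g(v)-g(v')\big)^2.$$
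Take a self-avoiding path from $x$ to $B$ with heights at most $\Lambda(x)$. Along one of its transitions, $g$ varies by at least $1/|E|$. By (3) the last sum is at least $ce^{-\beta\Lambda(x)}$, which proves (5).

For (6) we may assume that $\Lambda(y)>\Lambda(x)$. By (4), every path from $x$ to $y$ has a transition of height at least $\Lambda(y)$. An excursion from $x$ uses the transition $(v,v')$ on average $\mu_\beta(v)p_\beta(v,v')/\mu_\beta(x)$ times. It therefore visits $y$ with probability at most $Ce^{-\beta(\Lambda(y)-U(x))}$. By (5), the mean number of excursions begun before $\tau(B)$ is at most $Ce^{\beta H(x)}$. Multiplying the two bounds gives (6). □

*Proof of Proposition 3.2.* If $\tau(B)>n$, some state $y\notin B$ is visited at least $n/|E|$ times before $\tau(B)$. So Lemma 3.1 gives, for $x\notin B$,
$$P_x^\beta(\tau(B)>n)\le C\sum_{y\notin B}e^{-\beta(\Lambda(y)-\Lambda(x))^+}\exp\big(-c_1ne^{-\beta H(y)}\big).$$
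Multiply both sides by $e^{-\beta'U(x)}$, where $0\le\beta'\le\beta$.

If $H(y)\ge H(x)$, then $\Lambda(y)-\Lambda(x)\ge U(y)-U(x)$, and the term of index $y$ is at most $\exp(-\beta'U(y)-c_1ne^{-\beta H(y)})$. If $H(y)<H(x)$, it is at most the same expression with $x$ in place of $y$. Since every state outside $B$ is dominated by a trap,
$$e^{-\beta'U(x)}P_x^\beta(\tau(B)>n)\le C\sum_{i=1}^s\exp\big(-\beta'u_i-c_1ne^{-\beta h_i}\big).\tag{7}$$

On the event $\{X_N\notin B\}$, let $j$ be the last index such that the chain visits $B$ during $[N_{j-1},N_j]$, with $j=0$ if there is none. Then $X_{N_j}\notin B$. Moreover, if $j<r$, the chain avoids $B$ throughout step $j+1$.

By the strong Markov property and (3), the probability of visiting $B$ during $[N_{j-1},N_j]$ and being at $x$ at time $N_j$ is at most $Ce^{-\gamma_jU(x)}$. For $j=0$, the bound $P(X_0=x)\le e^{-\gamma_0U(x)}$ is trivial. For $j<r$ we now apply (7) with $(\beta',\beta,n)=(\gamma_j,\gamma_{j+1},n_{j+1})$. For $j=r$ we use $U(x)\ge u_s$. Summing over $x$ and $j$ ends the proof. □

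## 4. A lower bound for the probability of failure of an arbitrary schedule

In this section the temperatures may come in any order. Let $\sigma=|E|!$. Every ground state lies on a closed free path of length $\sigma$.

**Lemma 4.1 (Returns to a ground state).** *For any $\beta\ge0$, $z\in B$ and $n\ge0$, we have $p_\beta^{n\sigma}(z,z)\ge c$ and $p_\beta^n(z,B)\ge c$.*

**Lemma 4.2 (Mass of the ground states).** *Let $X_0$ be uniform on $E$. For any schedule, any $t\le N$ and any $z\in B$,*
$$P(X_t=z)\ge c\,e^{-CS},\qquad\text{where } S=\sum_{j=1}^re^{-\gamma_j\delta}.$$

**Lemma 4.3 (Holding and refilling a trap).** *There is a constant $C_0\ge1$ with the following property. For each $i$ with $h_i>0$, there is a set $F_i\subset E\setminus B$ containing $y_i$ such that, for all $\beta\ge0$,*
$$p_\beta^n(x,F_i)\ge\exp\big(-C(ne^{-\beta h_i}+e^{-\beta\delta})\big)\qquad\text{if } x\in F_i,\ n\ge0,\tag{8}$$
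$$\sum_{z\in B}p_\beta^n(z,y_i)\ge c\,e^{-\beta u_i}\qquad\text{if } n\ge C_0e^{\beta h_i}.\tag{9}$$

Say that step $j$ is *active for trap $i$* if $n_j\ge C_0e^{\gamma_jh_i}$. Let $J_i$ be the set of these steps, so that $J_1\subset\dots\subset J_s$. Say that step $j$ is *regular* if, for some $i$,
$$j\in J_i\qquad\text{and}\qquad\gamma_j(h_i+\delta)\ge\log N.$$
The next proposition shows that only the other steps, which we call irregular, can cost a constant factor each.

**Proposition 4.4.** *There is a constant $K>0$ with the following property. Consider any schedule with $r$ steps, of which $w$ are irregular, and put $L=-\log\varphi-K(1+w)$. If $h_i>0$ and $j\in J_i\cup\{0\}$, then*
$$L-\gamma_ju_i\le K\sum_{j'\in J_i,\ j'>j}n_{j'}e^{-\gamma_{j'}h_i}.\tag{10}$$
*If $h_s=0$, then*
$$L\le\gamma_ru_s.\tag{11}$$

*Proof.* Let step $j$ be regular on account of trap $i$. Since $n_j\ge e^{\gamma_jh_i}$,
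$$e^{-\gamma_j\delta}\le n_je^{-\gamma_j(h_i+\delta)}\le n_j/N.$$
If moreover $j\notin J_{i'}$, then $h_{i'}\ge h_i+\delta$, so that $n_je^{-\gamma_jh_{i'}}\le n_j/N$. Adding the contribution of the irregular steps, we get for every $i$
$$S\le1+w,\qquad\sum_{j\notin J_i}n_je^{-\gamma_jh_i}\le1+C_0w.\tag{12}$$

Start the chain from the uniform law, and let $h_i>0$. For $j\in J_i$, Lemma 4.2 at time $N_{j-1}$ and (9) give
$$P(X_{N_j}=y_i)\ge c\,e^{-CS-\gamma_ju_i}.$$
This also holds for $j=0$. Applying (8) to each later step, we obtain
$$\varphi\ge P(X_N\in F_i)\ge c\exp\Big(-CS-\gamma_ju_i-C\sum_{j'>j}n_{j'}e^{-\gamma_{j'}h_i}\Big).$$
Together with (12), this is (10).

If $h_s=0$, there is a path from $B$ to $y_s$ with heights at most $u_s$. Its first transition out of $B$ starts at some $z\in B$ and costs at most $u_s$. So $\varphi\ge P(X_{N-1}=z)\,ae^{-\gamma_ru_s}$, and (11) follows from Lemma 4.2 and (12). □

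*Proof of Lemma 4.1.* The first bound is a discrete form of a known type of inequality for regenerative phenomena (see [11]). Let $T$ be the return time to $z$ of the chain with matrix $p_\beta^\sigma$. We have $P(T=1)\ge a^\sigma$, and Kac's formula gives $\mathbb E\,T\le1/\mu_\beta(z)\le1/b$.

Take independent copies $T_0,T_1,\dots$ of $T$. The orbit of $0$ under $t\mapsto t+T_t$ has the law of the successive visits to $z$. It contains $n$ as soon as $T_t\le n-t$ for all $t<n$. Using $\log x\ge-(1-x)/x$, we get
$$p_\beta^{n\sigma}(z,z)\ge\prod_{v=1}^nP(T\le v)\ge\exp\Big(-a^{-\sigma}\sum_{v\ge1}P(T>v)\Big)\ge\exp(-a^{-\sigma}/b).$$
For the second bound, complete a multiple of $\sigma$ by fewer than $\sigma$ free transitions. □

*Proof of Lemma 4.2.* Let $t_0$ be the remainder of $t$ modulo $\sigma$. Each $z\in B$ is the end of a free path of length $t_0$, so $P(X_{t_0}=z)\ge a^\sigma/|E|$.

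Cut $(t_0,t]$ into blocks of length $\sigma$, and merge the blocks which lie inside the same step. The passage from time $t_0$ to time $t$ becomes a product of matrices $Q$ of two kinds. Those of the first kind are powers $p_{\gamma_j}^{n\sigma}$. Those of the second kind are products of $\sigma$ matrices coming from several steps.

Let $\xi(Q)$ be the largest value of $e^{-\gamma_j\delta}$ over the steps involved in $Q$. A step is involved in at most three of these matrices, so $\sum_Q\xi(Q)\le3S$. There is a constant $c_0\in(0,1)$ such that $Q(z,z)\ge c_0$ for all $Q$ and all $z\in B$. This follows from Lemma 4.1 for the first kind, and from a closed free path for the second.

For a nonempty set $A\subset B$, put
$$Q_{\rm out}=\max_{z\in A}Q(z,E\setminus A),\qquad Q_{\rm in}=\max_{z\in B\setminus A}Q(z,A),$$
with $Q_{\rm in}=0$ if $A=B$. We claim that, for some constant $C_1$,
$$Q_{\rm out}\le C_1\big(Q_{\rm in}+\xi(Q)\big).\tag{13}$$
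If $Q$ is of the first kind, it preserves $\mu=\mu_{\gamma_j}$, and (13) follows from
$$b\,Q_{\rm out}\le\sum_{z\in A}\mu(z)Q(z,E\setminus A)=\sum_{x\notin A}\mu(x)Q(x,A)\le Q_{\rm in}+\mu(E\setminus B).$$

Now let $Q$ be of the second kind. If no free path of length $\sigma$ leads from $A$ to $B\setminus A$, then ending outside $A$ requires a transition of positive cost, and $Q_{\rm out}\le C\xi(Q)$. Otherwise, continue such a path into a closed free path whose length is a multiple of $\sigma$. This closed path contains a free path of length $\sigma$ from $B\setminus A$ to $A$, so $Q_{\rm in}\ge a^\sigma$. In both cases (13) holds.

Inequality (13) is an approximate form of the balance condition of [9] and [12], and we adapt the way that condition is used there. Let $\theta=1+C_1/c_0$. For a probability $\nu$ on $E$, put
$$\psi(\nu)=\min_{\emptyset\ne A\subset B}\theta^{-|A|}\nu(A).$$
Fix $A$ and let $A_v=\{z\in B:Q(z,A)>v\}$. The set $A_v$ contains $A$ when $v<1-Q_{\rm out}$. Since $1-Q_{\rm out}\ge c_0$, it contains $A$ strictly when $v<c_0Q_{\rm in}$. Therefore
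$$\nu Q(A)\ge\int_0^1\nu(A_v)\,dv\ge\psi(\nu)\,\theta^{|A|}\big(1-Q_{\rm out}+(\theta-1)c_0Q_{\rm in}\big).$$
By (13), the last factor is at least $\max\{c_0,1-C_1\xi(Q)\}\ge e^{-C\xi(Q)}$. Thus $\psi(\nu Q)\ge e^{-C\xi(Q)}\psi(\nu)$, and the lemma follows by iteration. □

*Proof of Lemma 4.3.* Let $\Pi$ consist of $y_i$ and the states which can be reached from it by transitions of height less than $\Lambda(y_i)=u_i+h_i$. By (4), $\Lambda=u_i+h_i$ on $\Pi$, so $\Pi$ does not meet $B$. The maximality of $(h_i,u_i)$ then gives $U\ge u_i$ on $\Pi$. Put $F_i=\{x\in\Pi:U(x)=u_i\}$.

Free transitions from $F_i$ stay in $F_i$, and transitions leaving $\Pi$ have height at least $u_i+h_i$. We use (3) to bound the probability of leaving $\Pi$ by time $n$ and the probability of being in $\Pi\setminus F_i$ at time $n$. This gives a constant $C_2$ such that, for $x\in F_i$,
$$p_\beta^n(x,F_i)\ge\max\big\{a^n,\ 1-C_2(ne^{-\beta h_i}+e^{-\beta\delta})\big\}.$$
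If $e^{\beta\delta}<4C_2$, then $\beta$ is bounded and the bound $a^n$ gives (8). Otherwise, cut the $n$ iterations into blocks of length $\lfloor e^{\beta h_i}/(4C_2)\rfloor\ge1$. There are at most $8C_2ne^{-\beta h_i}$ full blocks, and each contributes a factor at least $1/2$. For the remaining block, use $1-v\ge e^{-2v}$ on $[0,1/2]$. This proves (8).

For (9), consider the reversed matrices
$$\hat p_\beta(x,y)=\mu_\beta(y)p_\beta(y,x)/\mu_\beta(x).$$
They satisfy (1) with constant $ab^2$ and cost $W(y,x)-U(x)$. They have the same energy $U$ and, by the symmetry of $H_U$, the same functions $\Lambda$ and $H$. So Lemmas 3.1 and 4.1 apply to them.

Let $A=\{x\notin B:\Lambda(x)\le\Lambda(y_i)\}$. The maximality of $(h_i,u_i)$ gives $H\le h_i$ on $A$. By (5), the mean time spent in $A$ before $\tau(B)$ is at most $Ce^{\beta h_i}$. By (6), the probability of leaving $A\cup B$ before $\tau(B)$, starting from $y_i$, is at most $Ce^{-\beta\delta}$. Hence
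$$\hat P^\beta_{y_i}(\tau(B)>n)\le Ce^{\beta h_i}/n+Ce^{-\beta\delta}.$$
Choose $C_0\ge|E|$ and $\beta_0$ so large that this is at most $1/2$ when $n\ge C_0e^{\beta h_i}$ and $\beta\ge\beta_0$. When $\beta<\beta_0$, a path of finite cost reaches $B$ within $|E|$ iterations with probability at least $c$. In both cases Lemma 4.1 yields $\hat p_\beta^n(y_i,B)\ge c$. Finally,
$$\sum_{z\in B}p_\beta^n(z,y_i)\ge\sum_{z\in B}\mu_\beta(z)p_\beta^n(z,y_i)=\mu_\beta(y_i)\,\hat p_\beta^n(y_i,B)\ge c\,e^{-\beta u_i}.\qquad\square$$

## 5. Optimal rate of convergence with a given number of steps

Put $\ell_0(N)=N$ and $\ell_{d+1}(N)=\max\{1,\log\ell_d(N)\}$. Let $\log^*N$ be the least $d$ such that $\ell_d(N)=1$. We often write $\ell_d$ for $\ell_d(N)$. Define
$$\rho_r(N)=\Big(\frac{\ell_{k_r}(N)}{N}\Big)^{1/D_r}.$$

**Theorem 5.1 (Optimal rate with $r$ steps).** *There is a constant $C\ge1$, depending only on $(E,V,a)$, such that for all $1\le r\le N$,*
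$$C^{-1-(r-m\log^*N)^+}\rho_r(N)\ \le\ \tilde\varphi_r(N)\ \le\ \varphi_r(N)\ \le\ C\rho_r(N).$$
*In particular, $\varphi_r(N)$ and $\tilde\varphi_r(N)$ are of exact order $\rho_r(N)$ for each fixed $r$, and uniformly for $r\le m\log^*N$.*

**Corollary 5.2 (Number of steps needed for the optimal order).** *For any large enough constant $M$, the least $r$ such that $\varphi_r(N)\le MN^{-1/D}$ is*
$$m\log^*N+O(1)\qquad\text{as }N\to\infty.$$
*The same holds for $\tilde\varphi_r(N)$.*

**Corollary 5.3 (The geometric loss is the exact worst case).** *For every landscape and every $r$,*
$$D_r\le D\Big(\frac{H_1}{\eta D}\Big)^{1/r}.$$
*For any $r$ and any positive numbers $\eta$, $D$ and $H_1\ge\eta D$, equality holds for some reversible Metropolis chain with these parameters.*

**Remarks.** (i) We have $D_1=H_1/\eta$ and $k_1=1$. The case $r=1$ is therefore the rate of the Metropolis algorithm found in Theorem 5.1 of [4].

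(ii) For $r\ge ms+r_0$ the rate is
$$\rho_r(N)=\big(\ell_{\lfloor(r-r_0)/m\rfloor}(N)/N\big)^{1/D}.$$
Additional steps are then useful only in groups of $m$. The table in the introduction is the case of the traps $(4,4)$, $(2,2)$, $(1,1)$.

(iii) The inequality in Corollary 5.3 corresponds to the exponent in Theorem 6.2 of [4], taken with the exact values of $H_1$ and $D$. The case of equality shows that no better exponent can be guaranteed in terms of $(H_1,\eta,D,r)$. This remains true with full knowledge of the landscape, unequal step lengths and reheating.

*Proof of Theorem 5.1.* We always have $N^{-1/D}\le\rho_r(N)\le1$. We also have $\varphi\ge a^N$, by starting in $F_1$ and following free transitions. It is therefore enough to treat large $N$. Note that $1/D_r$ takes only finitely many values.

**The upper bound.** Let $\alpha=1/D_r$ and $k=\min\{k_r,\,s+\log^*N\}$. Then $\ell_k=\ell_{k_r}$, and Lemma 2.1 gives $R:=R(\alpha,k)\le r$. Moreover,
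$$\sum_{1\le d<k}\frac1{\ell_d}\le s+1+e^{-1}+e^{-e}+\dots\le s+2.\tag{14}$$
Put $\kappa=1/(s(s+3))$ and $M=(1+2/D)/c_1$. To the term $(i_q,d_q)$ of $I(\alpha,k)$ we attach the step defined by
$$n_q=\begin{cases}\lfloor\kappa N/\ell_{d_q}\rfloor&\text{if }d_q<k,\\ \lfloor\kappa N\rfloor&\text{if }d_q=k,\end{cases}\qquad\qquad n_qe^{-\gamma_qh_{i_q}}=M\ell_{d_q}.$$
If $h_{i_q}=0$, which can happen only for $q=R$, we take $\gamma_q=N$ instead. In all other cases,
$$\gamma_qh_{i_q}=\log N+O(\log\log N),\tag{15}$$
uniformly in $q$ and $r$.

For large $N$ this is a cooling schedule. When the index increases, this follows from (15). When it does not, $\ell_{d_q}/n_q$ is nonincreasing.

There are at most $s$ runs, so (14) gives $\sum_qn_q\le N$. We add the unused iterations to the first step without changing its temperature. This can only decrease the bound of Proposition 3.2. It remains to sum the terms
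$$t(q,i)=\exp\big(-\gamma_qu_i-c_1n_{q+1}e^{-\gamma_{q+1}h_i}\big),\qquad0\le q\le R,\quad1\le i\le s.$$
There are $O(\log^*N)$ of them, so those which are at most $N^{-\alpha-c}$ are negligible. Put $i_{R+1}=s+1$ and distinguish three cases.

*Case $i<i_{q+1}$.* Then $q\ge1$. By the rules of the itinerary, $u_i\ge\alpha h_{i_q}$, with equality only if $d_q=k$. If the inequality is strict, then $t(q,i)\le e^{-\gamma_qu_i}\le N^{-\alpha-c}$. Equality occurs at most once in each run, and then
$$t(q,i)\le(M\ell_k/n_q)^\alpha\le C\rho_r(N).$$

*Case $i>i_{q+1}$.* Then $n_{q+1}e^{-\gamma_{q+1}h_i}\ge Me^{\gamma_{q+1}\delta}\ge N^c$, and the term is negligible.

*Case $i=i_{q+1}$.* Then $n_{q+1}e^{-\gamma_{q+1}h_i}\ge M\ell_{d_{q+1}}$. If $d_{q+1}=1$, we get $t(q,i)\le N^{-c_1M}\le N^{-\alpha-1}$. Otherwise the itinerary made a move (a). With $d=d_q<k$, we then have $u_i=\alpha h_{i_q}$ and $d_{q+1}=d+1$, so
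$$t(q,i)\le\Big(\frac{M\ell_d}{n_q}\Big)^\alpha e^{-c_1M\ell_{d+1}}\le CN^{-\alpha}\ell_d^{\,2\alpha-c_1M}\le\frac{CN^{-\alpha}}{\ell_d}.$$
By (14), these terms add up to at most $CN^{-\alpha}$.

Altogether, $\varphi_r(N)\le C\rho_r(N)$.

**The lower bound, first part.** Consider any schedule with $r$ steps, of which $w$ are irregular. Put $r'=\min\{r,\,r-w+s\}\ge1$. We show that, for some constant $C_3$,
$$\varphi\ge e^{-C_3(1+w)}\rho_{r'}(N).\tag{16}$$
Let now $\alpha=1/D_{r'}$ and $k=k_{r'}$, and let $L$ be as in Proposition 4.4. It is enough to derive a contradiction from
$$L\ge\alpha\log(N/\ell_k)+M',\tag{17}$$
where $M'$ is a large constant.

Let $(i_q,d_q)_{1\le q\le R}$ be the itinerary $I(\alpha,k+1)$. By the definition of $k_{r'}$, we have $R>r'$. For a small constant $\varepsilon\in(0,1)$, put
$$\lambda_d=\varepsilon\ell_d\quad(1\le d\le k),\qquad\lambda_{k+1}=\varepsilon.$$
Put $g_0=0$, and define $g_q$ by $Ne^{-g_qh_{i_q}}=\lambda_{d_q}$ whenever $h_{i_q}>0$, which is the case for all $q<R$. We claim that
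$$L-g_{q-1}u_{i_q}>K\lambda_{d_q},\qquad1\le q\le R.\tag{18}$$

Suppose first that $d_q=1$. Then either $q=1$ or $u_{i_q}<\alpha h_{i_{q-1}}$. By (17), the left side of (18) is at least $c_2\log N-O(\log\log N)$, where $c_2>0$ does not depend on $\varepsilon$. The right side is $K\varepsilon\log N$. So (18) holds for large $N$, provided that $K\varepsilon<c_2$.

Suppose next that $d_q=d+1$ with $1\le d\le k$. Then $u_{i_q}=\alpha h_{i_{q-1}}$ and $d_{q-1}=d$. The left side of (18) is at least
$$M'+\alpha\log\varepsilon+\alpha\log(\ell_d/\ell_k).$$
For $d=k$, the right side is $K\varepsilon$. For $d<k$, it is $K\varepsilon\ell_{d+1}$, while
$$\log(\ell_d/\ell_k)\ge\ell_{d+1}-1-\log\ell_{d+1}\ge\tfrac12\ell_{d+1}-1.$$
In both cases (18) holds if $K\varepsilon\le\alpha/2$ and $M'>\alpha(1-\log\varepsilon)$. We fix $\varepsilon$, and then $M'$, so that these conditions hold for all possible values of $\alpha$.

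We now construct steps $0=j_0<j_1<\dots<j_R\le r$. When $h_{i_q}>0$, the step $j_q$ will be the last element $j$ of $J_{i_q}$ such that $\gamma_j\le g_q$.

Assume that $j_{q-1}$ has been constructed. Since the sets $J_i$ increase with $i$, it belongs to $J_{i_q}\cup\{0\}$. Since $\gamma_{j_{q-1}}\le g_{q-1}$, (18) gives
$$L-\gamma_{j_{q-1}}u_{i_q}>K\lambda_{d_q}.\tag{19}$$

Let $h_{i_q}>0$. If every element $j>j_{q-1}$ of $J_{i_q}$ had $\gamma_j>g_q$, the right side of (10) would be at most $KNe^{-g_qh_{i_q}}=K\lambda_{d_q}$. This contradicts (19). So $j_q$ exists and $j_q>j_{q-1}$.

Let $h_{i_q}=0$. Then $q=R$ and $i_q=s$. By (19) and (11) we have $j_{q-1}\ne r$, and we take $j_q=r$.

This proves that $r\ge R$. Next, suppose that $i_q=i_{q-1}=i$, so that $h_i>0$. The step $j_q$ belongs to $J_i$ and comes after $j_{q-1}$. By the choice of $j_{q-1}$, for large $N$,
$$\gamma_{j_q}>g_{q-1}\ge\frac{\log(N/\ell_1)}{h_i}\ge\frac{\log N}{h_i+\delta}.$$
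So step $j_q$ is regular. This applies to all but at most $s$ values of $q$, whence $r-w\ge R-s$. We have obtained $r'\ge R$, a contradiction. Thus (16) holds.

**The lower bound, second part.** It remains to show that irregular steps bring no advantage as long as $r\le m\log^*N$. Let $\bar r=\min\{r,\,m\log^*N\}$. We have
$$w\le s+r-r'=s+(r-m\log^*N)^++(\bar r-r').$$
In view of (16), it is enough to prove that
$$\rho_{r'}(N)\ge c\,e^{C_3(\bar r-r')}\rho_r(N).\tag{20}$$

If $D_{r'}>D_r$, then $\rho_{r'}(N)/\rho_r(N)\ge N^c$ for large $N$. Since $\bar r=O(\log^*N)$, (20) holds.

If $D_{r'}=D_r$, then $k_{r'}\le k_r$ and
$$\frac{\rho_{r'}(N)}{\rho_r(N)}=\prod_{k_{r'}\le d<k_r}\Big(\frac{\ell_d}{\ell_{d+1}}\Big)^{1/D_r}.$$
Every factor is at least $1$. All but a bounded number of the factors with $d<\log^*N$ exceed $e^{mC_3}$, because the numbers $\ell_d$ grow as a tower of exponentials when $d$ decreases from $\log^*N$. Lemma 2.1 gives $k_v=v/m+O(1)$ for all $v\ge1$. So the number of factors with $d<\log^*N$ is at least $(\bar r-r')/m-O(1)$. This proves (20), and the theorem. □

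*Proof of Corollary 5.2.* For large $N$ and $r=m\log^*N+r_0$, we have $k_r=\log^*N$, and so $\varphi_r(N)\le CN^{-1/D}$.

Conversely, suppose that $r\le m\log^*N$ and $\tilde\varphi_r(N)\le MN^{-1/D}$. Then $\rho_r(N)\le CMN^{-1/D}$. As $N\to\infty$, this forces $D_r=D$ and $\ell_{k_r}(N)\le(CM)^D$. Hence $k_r\ge\log^*N-O(1)$, and $r\ge m\log^*N-O(1)$. □

*Proof of Corollary 5.3.* Let $\theta=(H_1/(\eta D))^{1/r}\ge1$. For $1\le j<r$, let class $j$ consist of the states with $\eta\theta^{j-1}\le U<\eta\theta^j$. Let class $r$ consist of the states with $U\ge\eta\theta^{r-1}$. Since $H\le\min\{DU,H_1\}$, we have $H\le D\eta\theta^j$ on class $j$. So $D_r\le D\theta$.

For the case of equality, take a star with a centre of energy $0$ and $r+1$ arms of two states each. On arm $j=0,\dots,r$, give the inner state the energy $(1+D)\eta\theta^j$ and the outer state the energy $\eta\theta^j$. Use the Metropolis chain which proposes each neighbour with probability $1/|E|$. It satisfies (1) and has the prescribed parameters. In any partition into at most $r$ classes, two outer states share a class. So $D_r\ge D\theta$. □

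## 6. Rate of convergence with reheating beyond the threshold

Theorem 5.1 implies that $\tilde\varphi_r(N)\ge C^{-1-r}N^{-1/D}$ for all $r$. The optimality of the exponent $1/D$, known for cooling schedules, thus extends to all schedules with $o(\log N)$ steps.

Hajek and Sasaki [8] observed that cooling is not always the best policy. The following example shows that reheating can start to help as soon as Theorem 5.1 allows it. It also shows that the exponential factor in the theorem cannot be removed.

**Proposition 6.1.** *Consider the Metropolis chain on the path $x_1,x_2,x_3,x_4$ with energies $1,2,1,0$, in which each neighbour is proposed with probability $1/3$. Then $D=m=1$. For $N$ large and any integer $0\le v\le\sqrt N/2$,*
$$\frac{c\,e^{-Cv}}N\le\tilde\varphi_{\log^*N+2v}(N)\le\frac{Ce^{-cv}}N.$$
*In particular, a number of steps of order $\log N$ is enough to beat the exponent $1/D$.*

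*Proof.* The only trap is $(1,1)$, so $D_r=1$ and $k_r=r$. The lower bound is given by Theorem 5.1.

For the upper bound, devote the first $N-v\lfloor\sqrt N\rfloor\ge N/2$ iterations to a cooling schedule with $\log^*N$ steps and probability of failure at most $C/N$. Then perform $v$ rounds. Each round consists of one iteration at $\beta=0$, followed by $\lfloor\sqrt N\rfloor-1$ iterations at $\beta=N$.

Starting from $x_4$, the hot iteration cannot take the chain beyond $x_3$. The round then ends at $x_4$ with probability at least $1-e^{-c\sqrt N}$.

Starting from any state, the hot iteration ends outside $x_1$ with probability at least $1/3$. From $x_2$ the chain falls to either side with equal probability. So the round ends at $x_4$ with probability at least $1/6-e^{-c\sqrt N}$.

A round therefore turns a probability of failure $f$ into at most $\frac56f+e^{-c\sqrt N}$. After $v$ rounds it is at most $C(5/6)^v/N+6e^{-c\sqrt N}$, which gives the result. □

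## 7. Conclusion

The value of an additional temperature step passes through three regimes. The first few steps improve the convergence exponent according to the partition formula for $D_r$, and at most $s$ of them are needed to reach $1/D$. Further steps only affect the logarithmic correction, and eventually each group of $m$ steps iterates the logarithm once more. After $m\log^*N+O(1)$ steps the correction has disappeared, and only then can reheating gain more than a constant factor.

For a known landscape, therefore, very few changes of temperature are needed, and very few tables of acceptance probabilities have to be computed. The larger numbers of steps used in [4] serve to compensate for ignorance of the landscape.

We have not treated target levels above the ground states, nor the dependence of the constants on the size of $E$. It would also be interesting to find the limit of $\varphi_r(N)/\rho_r(N)$, if there is one, when the prefactors in (1) converge.

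## References

[1] AGARWAL, A., AGARWAL, S., ASSADI, S. and KHANNA, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. Mach. Learn. Res.* **65** 39–75.

[2] BOVIER, A. and DEN HOLLANDER, F. (2015). *Metastability: A Potential-Theoretic Approach*. Springer, Cham.

[3] CATONI, O. (1992). Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.* **20** 1109–1146.

[4] COT, C. and CATONI, O. (1998). Piecewise constant triangular cooling schedules for generalized simulated annealing algorithms. *Ann. Appl. Probab.* **8** 375–396.

[5] FREIDLIN, M. I. and WENTZELL, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer, New York.

[6] FUKUSHIMA-KIMURA, B. H. and SAKAI, A. (2026). Ground-state search MCMC methods incorporating parallel trials. Preprint, arXiv:2612.44543.

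[7] HAJEK, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* **13** 311–329.

[8] HAJEK, B. and SASAKI, G. (1989). Simulated annealing: to cool or not. *Systems Control Lett.* **12** 443–447.

[9] HENDRICKX, J. M. and TSITSIKLIS, J. N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control* **58** 214–218.

[10] HUSE, D. A. and FISHER, D. S. (1986). Residual energies after slow cooling of disordered systems. *Phys. Rev. Lett.* **57** 2203–2206.

[11] KINGMAN, J. F. C. (1972). *Regenerative Phenomena*. Wiley, London.

[12] TOURI, B. and NEDIĆ, A. (2014). Product of random stochastic matrices. *IEEE Trans. Automat. Control* **59** 437–448.

[13] TROUVÉ, A. (1996). Cycle decompositions and simulated annealing. *SIAM J. Control Optim.* **34** 966–986.

[14] TROUVÉ, A. (1996). Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **32** 299–348.
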